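\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,a4}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\Upper}{\mathrm{Upper}^+(\RR,n)}
\newcommand{\llangle}{\langle\!\langle}
\newcommand{\rrangle}{\rangle\!\rangle}
\DeclareMathOperator{\diag}{diag}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}

\title{Reconstruction of tridiagonal matrices \\ and an $LU$ factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse bidiagonal algorithm of Leite, Saldanha and Tomei recovers a real
symmetric tridiagonal matrix with simple spectrum from its eigenvalues and
bidiagonal coordinates. In exact arithmetic it succeeds even when the matrix is
reducible. The reason is their theorem that a certain triangular matrix, defined
by dividing by the coordinates, extends smoothly and with positive diagonal to
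the whole coordinate chart.

We give a shorter proof. The triangular matrix is the upper factor in the $LU$
factorization of an explicit polynomial matrix, whose leading principal minors
are those of a positive definite matrix. This one observation yields the
extension, its positivity, the starting vector of the algorithm and a closed
formula.
\end{abstract}

\medbreak

{\noindent\bf Keywords:} Jacobi matrix, inverse eigenvalue problem,
bidiagonal coordinates, $LU$ factorization.

\smallbreak

{\noindent\bf MSC-class:} 65F18; 15A29; 15A23.

\section{Introduction}

Consider a real symmetric tridiagonal matrix
\[ T = \begin{pmatrix} a_1 & b_1 & & \\ b_1 & a_2 & \ddots & \\
& \ddots & \ddots & b_{n-1} \\ & & b_{n-1} & a_n \end{pmatrix}. \]
It is {\it irreducible} if no $b_k$ vanishes, and {\it Jacobi} if every $b_k$ is
positive. A Jacobi matrix is determined by its eigenvalues and its {\it norming
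constants}, the absolute values of the first coordinates of its unit
eigenvectors (\cite{Moser}). The algorithm of de Boor and Golub (\cite{BG})
recovers it from these data. For reducible matrices the same data no longer
suffice.

Leite, Saldanha and Tomei removed this obstacle for matrices with simple
spectrum (\cite{Atlas}). To each ordering of the eigenvalues they attach a set
$\Uu$ of isospectral tridiagonal matrices, parametrized by {\it bidiagonal
coordinates} $\beta \in \RR^{n-1}$. These charts cover the isospectral manifold
studied in \cite{Tomei}, including its reducible matrices.

In \cite{LST} the same authors recover $T \in \Uu$ from $\beta$ by the {\it
inverse bidiagonal algorithm}. It generates the rows of an upper triangular
matrix $\rho$ and divides by their diagonal entries. The formula which defines
$\rho$ makes sense only for irreducible $T$. The main result of \cite{LST}
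(Proposition 4.1 there) states that $\rho$ extends smoothly to $\Uu$ with
positive diagonal, and it follows that the algorithm is valid for every $\beta$.

The original proof goes through the algorithm. A preliminary version is derived
for irreducible matrices and then rescaled, and the resulting recursion is used
to define the extension. In the limit, this shows only that the diagonal is
nonnegative. Zeros are excluded by a separate argument, for which two options
are given. One quotes the theorem that the quotients $b_k/\beta_k$ are smooth
and positive on $\Uu$ (see \cite[Proposition 3.8]{Atlas}). The other builds a
Krylov basis from a Vandermonde matrix and compares it with the rows of $\rho$.
We know of no other proof; later accounts of these coordinates, such as
\cite{Survey} and \cite{LSMT}, are directed at Toda flows.

Here we identify $\rho$ instead. It is the upper $LU$ factor of $L_0^\ast L_2$,
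where $L_0$ and $L_2$ are two explicit matrices already present in \cite{LST}.
That paper uses only the first row of this product. The full product is
polynomial in $\beta$ and, for irreducible $T$, diagonally similar to a positive
definite matrix. Smoothness and positivity then follow together from the usual
criterion for $LU$ factorization. The recursion, the Krylov basis and the
theorem on $b_k/\beta_k$ play no part in this argument. The correctness of the
algorithm and the theorem on $b_k/\beta_k$ come out as consequences.

Section 2 credits the classical idea behind the proof and section 3 sets up the
coordinates. The proof is in section 4. All statements concern simple spectra
and exact arithmetic: we do not discuss rounding errors or the choice of
ordering.

\section{Moments and Gram matrices}

Factoring a Gram matrix is an old way to obtain a Jacobi matrix. We describe it
for comparison only; the proofs do not depend on this section. Eigenvalues
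$\lambda_i$ and norming constants $w_i > 0$ define an inner product
$\llangle f,g \rrangle = \sum_i w_i^2 f(\lambda_i) g(\lambda_i)$ on polynomials
of degree less than $n$. Take monic polynomials $N_k$ of degree
$k = 0, \ldots, n-1$ and set $H_{ij} = \llangle N_{i-1}, N_{j-1} \rrangle$.
The Jacobi matrix can be computed from a triangular factorization of $H$: see
Golub and Welsch (\cite{GW}) for monomials and Gautschi (\cite{Gautschi}) for
other bases. The modified Chebyshev algorithm of Sack, Donovan and Wheeler
(\cite{SD}, \cite{Wheeler}) generates the upper factor one row at a time.

The matrix $H$ becomes singular when some $w_i$ vanishes. For the Newton basis
$N_k(t) = (t - \lambda_1) \cdots (t - \lambda_k)$, the matrix $L_0^\ast L_2$
turns out to be $H$ with rescaled columns. The point of section 4 is that the
rescaled matrix keeps positive leading minors at reducible matrices as well.

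\section{Bidiagonal coordinates}

The material in this section comes from \cite{Atlas} and \cite{LST}, and is
needed to state the result. We include its short justification.

A star denotes transposition, and $\Upper$ is the group of upper triangular
matrices with positive diagonal. An {\it $LU$ factorization} has a lower
unipotent left factor and an upper triangular right factor. We use the following
textbook fact (\cite[Chapter II, \S4]{Gantmacher}).

\begin{quote}
{\bf (LU)} A real matrix $A$ has an $LU$ factorization with upper factor in
$\Upper$ if and only if its leading principal minors $\tau_1, \ldots, \tau_n$
are positive. The factors are then unique and depend smoothly on $A$. For
$i \le j$, entry $(i,j)$ of the upper factor is
$\det A[1, \ldots, i \,|\, 1, \ldots, i-1, j]/\tau_{i-1}$, where $\tau_0 = 1$.
In particular, its $k$-th diagonal entry is $\tau_k/\tau_{k-1}$.
\end{quote}

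Fix distinct real numbers $\lambda_1, \ldots, \lambda_n$, in any order, and set
$\Lambda = \diag(\lambda_1, \ldots, \lambda_n)$. The order plays the role of the
permutation $\pi$ in \cite{LST}, which we drop from the notation. The chart
domain $\Uu = \Uu^\pi_\Lambda$ consists of the tridiagonal matrices
$T = Q^\ast \Lambda Q$ with $Q$ orthogonal and having positive leading principal
minors (\cite[Definition 3.1]{Atlas}). An equivalent description in terms of the
spectra of the blocks of $T$ is given in \cite[Lemma 3.2]{Atlas}; we shall not
need it.

For $\beta \in \RR^{n-1}$ and $m = 0, 1, 2$, let $B_m$ be the lower bidiagonal
matrix with diagonal $\lambda_1, \ldots, \lambda_n$ and subdiagonal
$\beta_1^m, \ldots, \beta_{n-1}^m$, where $\beta_k^0 = 1$ always. Let $L_m$ be
the lower unipotent matrix with entries
\begin{equation}
(L_m)_{ij} = \prod_{k=j}^{i-1} \frac{\beta_k^m}{\lambda_i - \lambda_k},
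\qquad i > j. \label{eq:L}
\end{equation}
Write $B = B_1$ and $L = L_1$. Since
$(\lambda_i - \lambda_j) L_{ij} = \beta_j L_{i,j+1}$ for $i > j$, we have
$\Lambda L = LB$. Factor $L = QR$, with $Q$ orthogonal and $R \in \Upper$, and
set $T = \phi(\beta) = Q^\ast \Lambda Q$. Then
\begin{equation}
TR = RB, \qquad L^\ast L = R^\ast R. \label{eq:basic}
\end{equation}
The matrix $T = RBR^{-1}$ is symmetric and upper Hessenberg, hence tridiagonal.
It lies in $\Uu$, by (LU) applied to $Q = LR^{-1}$. The matrices $R$ and $T$ are
smooth functions of $\beta$.

Conversely, let $T = Q^\ast \Lambda Q \in \Uu$. The rows of $Q$ are unit
eigenvectors for simple eigenvalues, and the minors fix their signs. So $Q$ is
unique and depends smoothly on $T$. Take its $LU$ factorization $Q = L'U$. The
matrix $(L')^{-1} \Lambda L' = UTU^{-1}$ is both lower triangular and upper
Hessenberg, so it equals $B$ for a unique $\beta$. The unipotent matrix
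$L'L^{-1}$ commutes with $\Lambda$, whence $L' = L$ and $T = \phi(\beta)$. By
uniqueness of $Q$ and $L'$, this smooth construction inverts $\phi$.

Thus $\phi: \RR^{n-1} \to \Uu$ is a diffeomorphism, and $\beta$ lists the {\it
bidiagonal coordinates} of $T$. We identify functions of $T \in \Uu$ with
functions of $\beta$.

\section{The inverse bidiagonal algorithm}

Set $r_k = R_{kk} > 0$ and
\[ D_b = \diag(1, b_1, b_1 b_2, \ldots, b_1 \cdots b_{n-1}), \qquad
D_\beta = \diag(1, \beta_1, \beta_1 \beta_2, \ldots,
\beta_1 \cdots \beta_{n-1}). \]
The entries of
\[ G = L_0^\ast L_2 \]
are polynomials in $\beta_1^2, \ldots, \beta_{n-1}^2$.

\begin{prop}
\label{prop:rho}
For every $\beta \in \RR^{n-1}$, the matrix $G$ has an $LU$ factorization. Its
upper factor is a smooth function $\rho: \Uu \to \Upper$, with
$\rho_{kk} = r_k^2$, and
\[ \rho(T) = R_{11} D_b R D_\beta^{-1} \]
whenever $T \in \Uu$ is irreducible.
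\end{prop}

This is Proposition 4.1 of \cite{LST}, with the extension made explicit.

\begin{proof}
Entry $(k+1,k)$ of $TR = RB$ reads $b_k r_k = r_{k+1} \beta_k$. Thus, with
$\Delta = \diag(r_1, \ldots, r_n)$,
\begin{equation}
b_k = \beta_k \, r_{k+1}/r_k, \qquad r_1 D_b = D_\beta \Delta.
\label{eq:b}
\end{equation}
In particular, $T$ is irreducible exactly when no $\beta_k$ vanishes, which
holds on a dense subset of $\RR^{n-1}$. For such $\beta$, equation \eqref{eq:L}
gives $L_0 = D_\beta^{-1} L D_\beta$ and $L_2 = D_\beta L D_\beta^{-1}$. Since
$L^\ast L = R^\ast R$,
\[ G = D_\beta L^\ast L D_\beta^{-1} =
\big( D_\beta R^\ast \Delta^{-1} D_\beta^{-1} \big)
\big( D_\beta \Delta R D_\beta^{-1} \big). \]
The first factor is lower unipotent. The second is upper triangular with
diagonal entries $r_k^2$, and equals $r_1 D_b R D_\beta^{-1}$ by \eqref{eq:b}.
So the $k$-th leading principal minor of $G$ is $r_1^2 \cdots r_k^2$ on a dense
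set, and by continuity for all $\beta$. These numbers are positive, and (LU)
finishes the proof.
\end{proof}

We now write out the algorithm of \cite{LST} entry by entry. Its input consists
of $\Lambda$ and $\beta$. It starts from the row $x_{1j} = (L_0^\ast L_2)_{1j}$,
$1 \le j \le n$, and for $k = 1, \ldots, n$ computes
\begin{align}
a_k &= \lambda_k +
\big( \beta_k^2 \, x_{k,k+1} - b_{k-1}^2 \, x_{k-1,k} \big)/x_{kk},
\label{eq:alga} \\
x_{k+1,j} &= (\lambda_j - a_k) \, x_{kj} + \beta_j^2 \, x_{k,j+1}
- b_{k-1}^2 \, x_{k-1,j}, \qquad k < j \le n, \label{eq:algx} \\
b_k &= \beta_k \sqrt{x_{k+1,k+1}/x_{kk}}. \label{eq:algb}
\end{align}
Terms containing $b_0$ or $\beta_n$ are omitted, and for $k = n$ only
\eqref{eq:alga} is performed.

\begin{theo}
\label{theo:alg}
Let $\lambda_1, \ldots, \lambda_n$ be distinct real numbers and let
$\beta \in \RR^{n-1}$ be arbitrary. In exact arithmetic, the algorithm produces
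$x_{kj} = \rho_{kj}$ for $k \le j$, so that every $x_{kk}$ is positive, and it
returns the entries of $T = \phi(\beta)$. Every matrix in $\Uu$ is obtained in
this way.
\end{theo}

\begin{proof}
Let $\tilde T$ be the tridiagonal matrix with diagonal entries $a_k$,
subdiagonal entries $b_k^2$ and superdiagonal entries $1$, where $a_k$ and $b_k$
are the entries of $T$. For irreducible $T$ we have $\tilde T = D_b T D_b^{-1}$
and $B_2 = D_\beta B D_\beta^{-1}$, so $TR = RB$ becomes
\[ \tilde T \rho = \rho B_2. \]
By continuity this holds for all $\beta$. Its entries $(k,k)$ and $(k,j)$,
$j > k$, are equations \eqref{eq:alga} and \eqref{eq:algx} with $\rho$ in place
of $x$. Equation \eqref{eq:algb} holds for $\rho$ by \eqref{eq:b}, since
$\rho_{kk} = r_k^2$. Finally, a matrix and its upper $LU$ factor have the same
first row. By induction on $k$, the algorithm therefore computes $\rho$ and $T$.
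The last claim holds because $\phi$ maps onto $\Uu$.
\end{proof}

\section{Closed formulas}

Let $\tau_k$ be the $k$-th leading principal minor of $G$, a polynomial in
$\beta_1^2, \ldots, \beta_{n-1}^2$. We showed that
$\tau_k = r_1^2 \cdots r_k^2$, which is also the $k$-th leading principal minor
of $R^\ast R = L^\ast L$. By the Cauchy--Binet formula, $\tau_k$ is the sum of
the squares of the $k \times k$ minors in the first $k$ columns of $L$. One of
these minors is $1$, so $\tau_k \ge 1$. From (LU) and \eqref{eq:b}, for all
$\beta$ and $i \le j$,
\[ \rho_{ij} =
\frac{\det G[1, \ldots, i \,|\, 1, \ldots, i-1, j]}{\tau_{i-1}}, \qquad
b_k = \beta_k \, \frac{\sqrt{\tau_{k-1} \tau_{k+1}}}{\tau_k}. \]
Thus $\rho$ is a rational function of the squares $\beta_k^2$, with denominators
at least $1$ on $\RR^{n-1}$. The second formula shows that $b_k/\beta_k$ extends
to a smooth positive function on $\Uu$, which is the result quoted in the
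original proof.

As an illustration, take $\Lambda = \diag(1,2,4)$ and $\beta = (0,y)$. Here
$D_\beta$ is singular, but
\[ G = \begin{pmatrix} 1 & 1 + y^2/12 & 1/6 \\ 0 & 1 + y^2/4 & 1/2 \\
0 & y^2/2 & 1 \end{pmatrix}, \qquad
\rho = \begin{pmatrix} 1 & 1 + y^2/12 & 1/6 \\ 0 & 1 + y^2/4 & 1/2 \\
0 & 0 & 4/(4 + y^2) \end{pmatrix}. \]
For $y = 2 \tan t$, the algorithm gives $a_1 = 1$, $b_1 = 0$,
$a_2 = 3 - \cos 2t$, $b_2 = \sin 2t$ and $a_3 = 3 + \cos 2t$. These are the
matrices used in the introduction of \cite{LST} to show that norming constants
fail to separate reducible matrices.

\end{document}
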